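\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ud}{\,\mathrm d}

\begin{document}

\title{A Short Consistency Proof for Clustering Locally Asymptotically Self-similar Processes with Known Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the approximate asymptotic consistency of the offline and online clustering algorithms of Peng, Rao and Zhao. For the weights those authors select, both statements follow from their assumption on the processes, whatever the dependence between the paths. The online statement is false for some more slowly decaying weights, and we find the critical exponent.
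\end{abstract}

\section{Introduction}
\label{sec:intro}

When each item of a dataset is a path of a stochastic process, clustering has a natural target: two paths belong together if the processes behind them share a prescribed feature. \citet{R10} called an algorithm consistent if it finds this partition as the paths grow, and proved that farthest-point clustering is consistent for stationary ergodic distributions. \citet{K12,K16} treated the online setting, in which new paths keep arriving. \citet{PRZ19a} replaced distributions by covariance structures, and \citet{PRZ18} carried the method over to locally asymptotically self-similar processes, such as multifractional Brownian motion. The main result of the last paper, its Theorems 2 and 3, is that the offline and online algorithms recover the covariance structures of the tangent processes. The survey \citep{PRZ19b} refers back to these papers for proofs, and we know of no shorter proof of that result.

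Any proof has to deal with three issues.
\begin{description}
\item[(1)] The empirical dissimilarity is a sum of a growing number of unbounded terms.
\item[(2)] The data approach the tangent processes only in law, one location at a time, while the output is a discontinuous function of all the data.
\item[(3)] The online score of a cluster mixes reliable clusterings with clusterings of too few paths and clusterings that involve very short paths.
\end{description}

We settle (1) by a trace bound and dominated convergence. For (2) we bound every error by a sum of functions of one window each, so that no limit of the joint law or of the output is needed. The main saving is in (3). The earlier proof estimates a normalizing factor, bounds three partial sums of path-to-process dissimilarities in probability, and returns to the scores through triangle inequalities. We compare the scores directly. A single term makes every wrong score large. In the correct score, each early term has a small factor, and the late terms are controlled because the first center is always the first path. The core argument consists of three lemmas of a few lines each and the half-page proof of Theorem \ref{thm:online}.

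Several ingredients are not ours. Lemma \ref{lem:sep} is the argument of \citet{R10} for the traversal of \citet{G85}; \citet{RM12} phrase it through the strict separation property of \citet{BBV08}. Cutting the online score at a fixed index, and observing that a clustering of too few paths has two close centers, go back to \citet{K12,K16}, whose dissimilarity is bounded. Lemma \ref{lem:est}(ii) is the counterpart, in probability, of the estimation lemma of \citet{PRZ19a}.

One correction to the statement is unavoidable. The online theorem of \citet{PRZ18} is false for some of the weights allowed there; its proof applies an estimate for finitely many paths to all candidate centers. We prove it for the weights $w_j=1/(j^2(j+1)^2)$ selected in that paper, and whenever $w_j=O(j^{-\rho})$ with $\rho>3$. We show that it fails for $w_j=j^{-\rho}$ with $2<\rho<3$. Under a fourth moment bound it holds for all admissible weights. The offline theorem needs neither restriction. Our reading of the conventions on weights and windows is spelled out in Remarks \ref{rmk:weights} and \ref{rmk:windows}.

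Section \ref{sec:class} describes the processes and proves a sampling property that was previously only asserted. Section \ref{sec:diss} treats the dissimilarity measures, and Section \ref{sec:algo} proves the two theorems. Section \ref{sec:example} contains the counterexample, which the proofs do not use. Section \ref{sec:concl} concludes.

\section{A Class of Locally Asymptotically Self-similar Processes}
\label{sec:class}

A process $\{Y_u\}_{u\ge0}$ is \emph{self-similar} with index $H\in(0,1)$ if $\{Y_{cu}\}_u$ and $\{c^HY_u\}_u$ have the same finite-dimensional distributions (f.d.d.) for every $c>0$.

\begin{defn}
Let $H:[0,\infty)\to(0,1)$ be continuous. A stochastically continuous process $\{Z_s\}_{s\ge0}$ is locally asymptotically self-similar with index $H(\cdot)$ if, for each $s\ge0$,
\begin{equation}
\label{eq:tangent}
\left\{\frac{Z_{s+\tau u}-Z_s}{\tau^{H(s)}}\right\}_{u\ge0}
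\xrightarrow[\tau\to0^+]{\mathrm{f.d.d.}}\{Y_u\}_{u\ge0},
\end{equation}
where $Y$, the tangent process at $s$, is non-degenerate and self-similar with index $H(s)$.
\end{defn}

The following is the standing hypothesis of \citet{PRZ18}.

\medskip
\noindent\textbf{Assumption $(\mathcal A)$:} Each process is locally asymptotically self-similar. For each of its tangent processes $Y$ and each $a>0$, the process $X(u)=Y_{u+a}-Y_u$ is centered, covariance stationary and autocovariance ergodic:
\begin{equation}
\label{eq:int}
\frac1T\int_0^TX(u)X(u+\tau)\ud u\xrightarrow[T\to\infty]{L^2(\PP)}\E\big(X(0)X(\tau)\big),\qquad\tau\ge0.
\end{equation}

We use (\ref{eq:int}) only through its sampled form (\ref{eq:disc}) below. That form is the definition of ergodicity in \citet{PRZ19b}, and a reader who adopts it may skip to Section \ref{sec:diss}. In \citet{PRZ18} it is deduced from (\ref{eq:int}) without proof. The deduction fails for general stationary processes, as a cosine of period $1$ with uniform phase shows. It is valid here because self-similarity lets us average over the sampling step.

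\begin{prop}
\label{prop:sample}
Let $Y$ be a tangent process as in Assumption $(\mathcal A)$, let $h>0$, and put $X_k=Y_{kh}-Y_{(k-1)h}$. Then
\begin{equation}
\label{eq:disc}
\frac1n\sum_{k=1}^nX_kX_{k+\tau}\xrightarrow[n\to\infty]{\PP}\E(X_1X_{1+\tau}),\qquad\tau=0,1,2,\ldots
\end{equation}
\end{prop}

\begin{proof}
By scaling, take $h=1$. A product of two increments is a linear combination of four squared increments. So it suffices to fix $a>0$, put $F(u)=(Y_{u+a}-Y_u)^2$ and $\mu=\E F(u)$, and prove that $S_n=\frac1n\sum_{k=1}^nF(k)\to\mu$ in $L^1(\PP)$. Let $H$ be the index of $Y$. Since $\E(Y_u-Y_v)^2=|u-v|^{2H}\E Y_1^2$, the map $F$ is uniformly continuous into $L^1(\PP)$.

Let $\varepsilon>0$. For a Fej\'er kernel $\phi$ of period $1$ and mean $1$, put
\[
I_n(\lambda)=\frac1n\int_0^nF(u)\phi(\lambda u)\ud u.
\]
These kernels concentrate at the integers, so we can fix $\phi$ with $\limsup_n\E|S_n-I_n(1)|\le\varepsilon$. By self-similarity, $I_n(1)$ has the law of
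\[
\frac{\lambda^{2H+1}}n\int_0^{n/\lambda}(Y_{u+a/\lambda}-Y_u)^2\phi(\lambda u)\ud u.
\]
As $\phi$ is bounded, the $L^1$ distance of this variable from $I_n(\lambda)$ tends to $0$ as $\lambda\downarrow1$, uniformly in $n$. Hence, for some $\theta>0$,
\begin{equation}
\label{eq:dilate}
\E|I_n(1)-\mu|\le\varepsilon+\frac1\theta\int_1^{1+\theta}\E|I_n(\lambda)-\mu|\ud\lambda\qquad\text{for all }n.
\end{equation}
Expand the trigonometric polynomial $\phi$. The contribution of its constant term to $I_n(\lambda)$ tends to $\mu$, by (\ref{eq:int}). For a frequency $q\ne0$ we compute as in Wiener's lemma:
\[
\frac1\theta\int_1^{1+\theta}\E\left|\frac1n\int_0^nF(u)e^{2\pi\mathrm iq\lambda u}\ud u\right|^2\ud\lambda
\le\frac1{n^2}\,\E\int_0^n\!\!\int_0^nF(u)F(v)\left(1\wedge\frac1{\theta|u-v|}\right)\ud u\ud v.
\]
Cut $[0,n]$ into $R$ equal blocks. On each block, $\frac1n\int F\to\mu/R$ in $L^2(\PP)$ by (\ref{eq:int}). So pairs of equal or adjacent blocks contribute at most $3\mu^2/R+o(1)$, and the other pairs contribute $O(1/n)$. As $R$ is arbitrary, the right-hand side tends to $0$. Thus the integral in (\ref{eq:dilate}) tends to $0$, and $\limsup_n\E|S_n-\mu|\le2\varepsilon$.
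\end{proof}

\section{Clustering Processes that Satisfy Assumption $(\mathcal A)$}
\label{sec:diss}

\subsection{Dissimilarity Measure between Autocovariance Ergodic Sequences}

Fix positive weights $\{w_j\}_{j\ge1}$ that are \emph{admissible}, meaning that $\sum_jjw_j<\infty$. For an array $\mathbf M=(M_{m,l})_{m,l\ge1}$, with $M_{m,l}$ an $m\times m$ matrix, put
\[
\|\mathbf M\|=\sum_{m,l\ge1}w_mw_l\|M_{m,l}\|_F,
\]
where $\|\cdot\|_F$ is the Frobenius norm. For a centered covariance stationary sequence $X$, let $\Gamma(X)$ be the array of covariance matrices $\Gamma_{m,l}$ of $(X_l,\ldots,X_{l+m-1})$. For $\mathbf x\in\mathbb R^n$, let $\Phi(\mathbf x)$ be the array with entries
\[
\nu_{m,l}=\frac1{n-m-l+2}\sum_{k=l}^{n-m+1}(x_k,\ldots,x_{k+m-1})^T(x_k,\ldots,x_{k+m-1})
\]
when $m\le\lfloor\log n\rfloor$ and $l\le n-m+1$, and $\nu_{m,l}=0$ otherwise.

\begin{defn}[\citealp{PRZ18}]
The covariance-based dissimilarity measure and its empirical version are
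\[
d(X,X')=\|\Gamma(X)-\Gamma(X')\|,\qquad
\widehat d(\mathbf x,\mathbf x')=\|\Phi(\mathbf x)-\Phi(\mathbf x')\|,
\]
where the longer of $\mathbf x,\mathbf x'$ is first cut to the length of the shorter.
\end{defn}

\begin{rmk}
\label{rmk:weights}
\citet{PRZ18} require weights for which $d$ is finite. Since the processes are unknown, we read this as finiteness for every pair of autocovariance ergodic sequences. This is exactly admissibility. Indeed, the Frobenius norm of a positive semidefinite matrix is at most its trace, so $\|\Gamma_{m,l}\|_F\le m\E X_1^2$. Conversely, if $X$ is constantly equal to a random sign, then $d(X,2X)=3\sum_{m,l}mw_mw_l$.
\end{rmk}

Write $A(\mathbf x)=\frac1n\sum_{k=1}^nx_k^2$ and $C_w=2(\sum_jjw_j)^2$.

\begin{lem}
\label{lem:est}
\emph{(i)} For every $\mathbf x\in\mathbb R^n$, we have $\|\Phi(\mathbf x)\|\le C_wA(\mathbf x)$.

\noindent\emph{(ii)} If $X$ is centered, covariance stationary and satisfies (\ref{eq:disc}), then $\|\Phi(X_1,\ldots,X_n)-\Gamma(X)\|\to0$ in probability.
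\end{lem}

\begin{proof}
(i) Let $r=n-m-l+2\ge1$. Each $x_k^2$ occurs at most $m\wedge r$ times in $r\operatorname{tr}\nu_{m,l}$, so
\[
\|\nu_{m,l}\|_F\le\operatorname{tr}\nu_{m,l}\le\frac{m\wedge r}r(r+m+l-2)A(\mathbf x)\le(2m+l-2)A(\mathbf x)\le2ml\,A(\mathbf x).
\]

(ii) Each $e_{m,l}=w_mw_l\|\nu_{m,l}-\Gamma_{m,l}\|_F$ tends to $0$ in probability, by (\ref{eq:disc}) applied entrywise. The trace bound gives $\E e_{m,l}\le2mw_mw_l\E X_1^2$, which is summable. By dominated convergence,
\[
\E\Big(1\wedge\sum_{m,l}e_{m,l}\Big)\le\sum_{m,l}\E(1\wedge e_{m,l})\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Dissimilarity Measure between Locally Asymptotically Self-similar Processes}

Path $i$ is sampled from a process $Z^i$, with index $H_i(\cdot)$, whose law is one of finitely many laws satisfying Assumption $(\mathcal A)$. The paths may depend on each other in any way. Fix $h>0$ and locations $s_1,\ldots,s_L\ge0$. For a mesh $\Delta>0$, the normalized windows of path $i$ are
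\[
\mathbf z^{i,r}=\Delta^{-H_i(s_r)}\Big(Z^i_{s_r+kh\Delta}-Z^i_{s_r+(k-1)h\Delta}\Big)_{k=1}^{K+1},\qquad r=1,\ldots,L.
\]
By (\ref{eq:tangent}), for each fixed $i$, $r$ and $K$,
\begin{equation}
\label{eq:window}
\mathbf z^{i,r}\xrightarrow[\Delta\to0]{\mathrm{law}}\big(X^{i,r}_1,\ldots,X^{i,r}_{K+1}\big),
\end{equation}
where the sequence $X^{i,r}$ of tangent increments satisfies (\ref{eq:disc}). Put
\[
D(i,j)=\frac1L\sum_{r=1}^L\widehat d(\mathbf z^{i,r},\mathbf z^{j,r}),\qquad
d^*(i,j)=\frac1L\sum_{r=1}^Ld(X^{i,r},X^{j,r}).
\]
Thus $D$ is the measure $\widetilde{d^*}$ through which \citet{PRZ18} define approximate asymptotic consistency. The integer $K$ is non-random and independent of $\Delta$. It may depend on the pair $\{i,j\}$, and it tends to infinity when the lengths $n_i,n_j$ of both paths do.

\begin{rmk}
\label{rmk:windows}
The growth of $K$ is necessary: with $K$ and $L$ fixed, longer paths do not change $D$. The choice $K=n_i\wedge n_j-2$, $L=1$ of \citet{PRZ18} has this property.

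That paper holds the locations fixed in its version of (\ref{eq:window}), but introduces them as grid points $s_r=rh\Delta$. Our proofs use only (\ref{eq:window}), so they also cover moving grid points whenever that convergence holds for them. In that case $\mathbf z^{i,r}$ is $\Delta^{H_i(0)-H_i(rh\Delta)}$ times a vector converging in law to the tangent increments at $0$, shifted by $r$. So (\ref{eq:window}) holds, with this limit, exactly when $(H_i(s)-H_i(0))\log s\to0$ as $s\downarrow0$. Every H\"older continuous index qualifies.
\end{rmk}

For a random variable $V$ depending on $\Delta$, put
\[
\langle V\rangle=\limsup_{\Delta\to0}\E(1\wedge|V|).
\]
This quantity is monotone in $|V|$ and finitely subadditive. Markov's inequality gives
\begin{equation}
\label{eq:markov}
\limsup_{\Delta\to0}\PP(|V|>\varepsilon)\le\langle V\rangle/\varepsilon,\qquad0<\varepsilon\le1.
\end{equation}
If $V$ is a continuous function of a single window, then by (\ref{eq:window}) we compute $\langle V\rangle$ by replacing the window with its limit.

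\begin{lem}
\label{lem:D}
\emph{(i)} For all $i,j$, we have $\langle D(i,j)-d^*(i,j)\rangle\to0$ as $K\to\infty$.

\noindent\emph{(ii)} Let $p\in\{1,2\}$ and suppose that $\sup_{i,r,n}\E A(X^{i,r}_1,\ldots,X^{i,r}_n)^p<\infty$. Then there is a constant $C$ such that $\langle\theta D(i,j)^2\rangle\le C\theta^{p/2}$ for all $i$, $j$, $K$ and all $\theta>0$.
\end{lem}

\begin{proof}
Let the sums below run over the $2L$ windows with $a=i,j$ and $r\le L$. Since $\|\cdot\|$ is a norm, and by Lemma \ref{lem:est}(i),
\[
|D(i,j)-d^*(i,j)|\le\sum\|\Phi(\mathbf z^{a,r})-\Gamma(X^{a,r})\|,\qquad
\theta D(i,j)^2\le\sum4\theta C_w^2A(\mathbf z^{a,r})^2.
\]
Each summand is a continuous function of one window. Now (i) follows from Lemma \ref{lem:est}(ii), and (ii) from $1\wedge y\le y^{p/2}$.
\end{proof}

\section{Approximately Asymptotically Consistent Algorithms}
\label{sec:algo}

\subsection{Offline and Online Algorithms}

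\begin{defn}[Ground truth]
Paths $i$ and $j$ are in the same class if $X^{i,r}$ and $X^{j,r}$ have the same covariances for every $r$, that is, if $d^*(i,j)=0$. We write $G=\{G_1,\ldots,G_\kappa\}$ for this partition, and $G|_N$ for its restriction to $\{1,\ldots,N\}$.
\end{defn}

The number $\kappa\ge2$ is known. We number the classes so that their smallest elements are $1=g_1<\cdots<g_\kappa=:g$. The algorithms of \citet{PRZ18}, run with $D$, are as follows. Ties are broken by any fixed rule.

\begin{description}
\item[Algorithm 1 (offline).] Take a farthest pair of paths as the first two centers. Until there are $\kappa$ centers, add a path whose dissimilarity from the nearest center is largest. Each center starts a cluster. Then put each path in turn into the cluster of the nearest path already assigned.

\item[Algorithm 2 (online).] At time $t$ there are $N(t)$ paths. For $j=\kappa,\ldots,N(t)$, run Algorithm 1 on the first $j$ paths. Let $c_1^j\le\cdots\le c_\kappa^j$ be the smallest indexes of the resulting clusters, and let $\gamma_j=\min_{k\ne k'}D(c_k^j,c_{k'}^j)$. Give path $i$ the label $k$ that minimizes the score
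\begin{equation}
\label{eq:score}
\sigma_k(i)=\sum_{j=\kappa}^{N(t)}w_j\gamma_jD(i,c_k^j).
\end{equation}
\end{description}
The original divides all scores by $\sum_jw_j\gamma_j$, which does not affect the minimizer. Note that $c_1^j=1$ for every $j$, whatever the data.

\subsection{Consistency of the Algorithms}

\begin{lem}
\label{lem:sep}
Suppose that a finite set of paths is split into $\kappa$ nonempty groups, and that every dissimilarity within a group is smaller than every dissimilarity between groups. Then Algorithm 1 returns these groups.
\end{lem}

\begin{proof}
A farthest pair lies in two different groups. While some group has no center, its paths are farther from the nearest center than any path whose group has one. So each group receives exactly one center. By induction, the nearest assigned path is then always in the right group. The same is true if paths are assigned to the nearest center instead.
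\end{proof}

Fix $0<\delta<1<M$ such that $\delta<d^*(i,j)<M$ whenever $i$ and $j$ are in different classes. For $0<\varepsilon<\delta$ and $J\ge1$, let $E_J$ be the event that, for all $i,j\le J$,
\[
D(i,j)\le\varepsilon\ \text{ if $i,j$ are in the same class},\qquad
\delta\le D(i,j)\le M\ \text{ otherwise}.
\]
By Lemma \ref{lem:D}(i), (\ref{eq:markov}) and a union bound,
\begin{equation}
\label{eq:good}
\limsup_{\Delta\to0}\PP(E_J^c)\longrightarrow0\qquad\text{as }\min\{n_1,\ldots,n_J\}\to\infty.
\end{equation}

Nothing is assumed about the joint law of the windows, so the error probabilities need not have a limit as $\Delta\to0$. We bound their upper limits. This gives the iterated limits stated in \citet{PRZ18} whenever those are defined.

\begin{thm}
\label{thm:offline}
Consider $N$ paths among which all $\kappa$ classes occur, and let $n_{\min}$ be the shortest length. Under Assumption $(\mathcal A)$, for any admissible weights,
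\[
\lim_{n_{\min}\to\infty}\limsup_{\Delta\to0}\PP\big(\text{Algorithm 1 does not return }G|_N\big)=0.
\]
\end{thm}

\begin{proof}
On $E_N$ the output is $G|_N$, by Lemma \ref{lem:sep}. Apply (\ref{eq:good}).
\end{proof}

In the online setting, $N(t)$ is non-decreasing, every class eventually occurs, and the length of each path tends to infinity with $t$. No relation between these rates is required. Put $\overline w_j=\sum_{k\ge j}w_k$.

\begin{thm}
\label{thm:online}
Let Assumption $(\mathcal A)$ hold, let the weights be admissible, and suppose that at least one of the following is true:
\begin{description}
\item[(a)] $\sum_j\overline w_j^{\,1/2}<\infty$, as is the case for $w_j=1/(j^2(j+1)^2)$;
\item[(b)] $\sup_{i,r,n}\E A(X^{i,r}_1,\ldots,X^{i,r}_n)^2<\infty$.
\end{description}
Let $f(t)$ be the output of Algorithm 2 at time $t$. Then, for every $N$,
\[
\lim_{t\to\infty}\limsup_{\Delta\to0}\PP\big(f(t)|_N\ne G|_N\big)=0.
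\]
\end{thm}

\begin{proof}
Choose $\varepsilon\in(0,\delta)$ with $\varepsilon(M\overline w_1+1)<w_g\delta^2$. Let $J\ge\max\{N,g\}$ and let $t$ satisfy $N(t)\ge J$. (If $N(t)$ is bounded, take $J$ to be its final value; there are then no late terms below.) Suppose that $E_J$ occurs, and let $i\le N$ belong to $G_k$. By Lemma \ref{lem:sep},
\[
(c_1^j,\ldots,c_\kappa^j)=(g_1,\ldots,g_\kappa)\qquad\text{for }g\le j\le J.
\]
\begin{description}
\item[A wrong score:] If $k'\ne k$, the term $j=g$ of (\ref{eq:score}) alone gives $\sigma_{k'}(i)\ge w_g\delta^2$.

\item[Early terms of the correct score:] For $j\le J$, both $\gamma_j$ and $D(i,c_k^j)$ are at most $M$, and one of them is at most $\varepsilon$. Indeed, if $j<g$ then two of the $\kappa$ centers share a class, and if $j\ge g$ then $c_k^j=g_k$. So these terms add up to at most $\varepsilon M\overline w_1$.

\item[Late terms of the correct score:] Since $c_1^j=1$, we have $\gamma_j\le D(1,c_2^j)$. Hence
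\[
\sum_{j>J}w_j\gamma_jD(i,c_k^j)\le\sum_{j>J}w_j\max_{a\le N,\,b\le j}D(a,b)^2
\le\sum_{a\le N}\sum_{b\le N(t)}\overline w_{b\vee J}D(a,b)^2=:R_J.
\]
\end{description}
On $E_J\cap\{R_J\le\varepsilon\}$ we therefore have $\sigma_k(i)<\sigma_{k'}(i)$ for all $k'\ne k$, so $f(t)|_N=G|_N$.

Take $p=1$ in case (a) and $p=2$ in case (b). Lemma \ref{lem:D}(ii) applies in both cases, since $\E A(X_1,\ldots,X_n)=\E X_1^2$. Also $\sum_b\overline w_b^{\,p/2}<\infty$ in both cases, since $\sum_b\overline w_b=\sum_jjw_j$. By (\ref{eq:good}), (\ref{eq:markov}) and that lemma,
\[
\limsup_{t\to\infty}\limsup_{\Delta\to0}\PP\big(f(t)|_N\ne G|_N\big)\le\frac{CN}\varepsilon\sum_{b\ge1}\overline w_{b\vee J}^{\,p/2}.
\]
The right-hand side tends to $0$ as $J\to\infty$, by dominated convergence.
\end{proof}

\begin{rmk}
Condition (b) holds if the tangent increments have bounded fourth moments, and in particular if they are Gaussian. It also holds if the mean square convergence in Assumption $(\mathcal A)$ is required of the sample autocovariances (\ref{eq:disc}). Under that reading of the assumption, both theorems hold for all admissible weights.
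\end{rmk}

\section{A Counterexample for Slowly Decaying Weights}
\label{sec:example}

The weights $w_j=j^{-\rho}$ are admissible for $\rho>2$ and satisfy (a) for $\rho>3$. We show that the exponent $3$ cannot be lowered.

\begin{prop}
\label{prop:counter}
Let $w_j=j^{-\rho}$ with $2<\rho<3$. There are a process $Y$ satisfying Assumption $(\mathcal A)$ and an online dataset of independent paths of $Y$ and $2Y$ for which the conclusion of Theorem \ref{thm:online} fails with $N=\kappa=2$.
\end{prop}

\begin{proof}
Fix $\alpha$ and $H$ with $(\rho-1)/4<\alpha<1/2$ and $0<H<1/2-\alpha$.

\medskip\noindent\textbf{The process.} We use the transformation of \citet{L62}. If $B$ is a standard fractional Brownian motion (fBm) of index $H$, then $e^{-Hs}B_{e^s}$ is stationary with covariance
\begin{equation}
\label{eq:lamperti}
\frac12e^{-H|s|}+\frac12\sum_{k\ge1}\left|\binom{2H}k\right|e^{-(k-H)|s|}.
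\end{equation}
The coefficients are of order $k^{-1-2H}$. The terms with $k$ of order $1+|\omega|$ therefore show that the spectral density is at least a positive multiple of $(1+|\omega|)^{-1-2H}$.

Let $\psi(s)=cs^{-\alpha}\mathbf 1_{(0,1]}(s)$ and $V(s)=\sum_{k\in\mathbb Z}\epsilon_k\psi(s-k-\xi)$, where the random signs $\epsilon_k$ and the uniform variable $\xi\in[0,1]$ are independent. Then $V$ is stationary, with spectral density
\[
|\widehat\psi(\omega)|^2/2\pi=O\big(c^2(1+|\omega|)^{2\alpha-2}\big).
\]
Since $2\alpha-2<-1-2H$, for small $c>0$ there is an independent centered stationary Gaussian process $U$ such that $U+V$ has covariance (\ref{eq:lamperti}). Put $Y_0=0$ and $Y_u=u^H(U+V)(\log u)$. This process is self-similar and has the covariance of fBm.

\medskip\noindent\textbf{Assumption $(\mathcal A)$.} Let $Q_u=u^HV(\log u)$, and let $Q'$ be an independent centered Gaussian process with the covariance of $Q$. Then $Y-Q+Q'$ is an fBm. The bound $\|\psi(\cdot+b)-\psi\|_2=O(b^{1/2-\alpha})$ shows that, at any $s>0$, the increments of $Q$ and $Q'$ over a time $\tau$ are $o(\tau^H)$ in $L^2(\PP)$. So the tangent process of $Y$ is fBm at $s>0$, and it is $Y$ itself at $s=0$.

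The increments of fBm satisfy (\ref{eq:int}), being Gaussian with covariance tending to $0$. Next, $Q_u=\sum_k\epsilon_k\ell_k^H\chi(u/\ell_k)$, where $\ell_k=e^{k+\xi}$ and $\chi(u)=u^H\psi(\log u)$. The function $\chi$ is supported in $[1,e]$ and obeys the same translation bound as $\psi$. Hence, for fixed $a>0$ and with non-random constants,
\[
\left(\int_0^T(Q_{u+a}-Q_u)^2\ud u\right)^{1/2}\le C_a\sum_{\ell_k\le T+a}\ell_k^{H+\alpha}=O(T^{H+\alpha})=o(T^{1/2}).
\]
So $\frac1T\int_0^T(Q_{u+a}-Q_u)^2\ud u\to0$ in $L^2(\PP)$. The corresponding average for $Q'$ has the same mean, and its $L^2$ norm is at most $\sqrt3$ times that mean, by Minkowski's inequality. The Cauchy--Schwarz inequality now transfers (\ref{eq:int}) from fBm to $Y$.

\medskip\noindent\textbf{The dataset.} Take $h=L=1$, $K=n_i\wedge n_j-2$, and either $s_1=0$ or $s_1=\Delta$. Sample path $2$ from $2Y$ and all other paths from $Y$, independently. By self-similarity, the joint law of the windows does not depend on $\Delta$. Start with two paths. At time $t$, extend the old paths to length $t+4$, and add new paths of length $4$ until $N(t)=2q$. The integer $q=q(t)$ is chosen below.

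Let $\mathbf x_b$ be the window of length $3$ of path $b$, and put $\zeta_b=\|\Phi(\mathbf x_b)\|$. If $a$ or $b$ is new, then $|\zeta_a-\zeta_b|\le D(a,b)\le\zeta_a+\zeta_b$. Each coordinate of $\mathbf x_b$ exceeds $y$ in modulus with probability $O(y^{-1/\alpha})$. For the first coordinate this order is attained, since $V(\log2)$ stays bounded when $|V(0)|$ is large. As $A(\mathbf x_b)\le\zeta_b\le C_wA(\mathbf x_b)$, the tail $\PP(\zeta_b>y)$ is of exact order $y^{-1/(2\alpha)}$.

Consider the event that some new path $b^*\le q$ has $\zeta_{b^*}\ge4q^{2\alpha}$, that all other paths have $\zeta_b\le q^{2\alpha}$, and that all dissimilarities between old paths are at most $2q^{2\alpha}$. By independence, its probability is at least $c_0$ for all large $q$, where $c_0>0$ does not depend on $t$. On this event, $b^*$ is at least $3q^{2\alpha}$ away from every other path, and all other dissimilarities are at most $2q^{2\alpha}$. Lemma \ref{lem:sep} gives $c_2^j=b^*$ for $q\le j\le2q$. In
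\[
\sigma_2(2)-\sigma_1(2)=\sum_jw_jD(1,c_2^j)\big(D(2,c_2^j)-D(2,1)\big),
\]
these indexes contribute at least $3q(2q)^{-\rho}q^{4\alpha}$, which tends to infinity with $q$. In a negative term, either $c_2^j$ is old or $D(1,c_2^j)\le\zeta_1+\zeta_2+D(2,1)$. So the sum of the negative terms is bounded below by a finite random variable that depends only on the old paths.

We can thus choose $q(t)$ so large that, with probability at least $c_0/2$, both $\sigma_1(2)<\sigma_2(2)$ and $\sigma_1(1)=0<\sigma_2(1)$. Paths $1$ and $2$ then receive the same label, although they are in different classes.
\end{proof}

\section{Conclusions and Future Prospects}
\label{sec:concl}

The consistency of both algorithms rests on two facts about the dissimilarity, both contained in Lemma \ref{lem:D}.
\begin{description}
\item[(1)] It converges for each fixed pair of paths. This settles the offline algorithm and the early terms of the online scores.
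\item[(2)] It satisfies a truncated moment bound, uniformly over pairs and lengths. This settles the late terms.
\end{description}
The following questions are not answered here.
\begin{description}
\item[(1)] Does Assumption $(\mathcal A)$ alone give online consistency for the critical weights $w_j=j^{-3}$? For which processes can one use weights that are not admissible, such as $1/(j(j+1))$?
\item[(2)] As in \citet{PRZ18}, the theorems concern windows normalized by the unknown index $H(\cdot)$. Under what conditions can this index be replaced by an estimate?
\end{description}

\end{document}
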